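# Sharp Gap Bounds for Higher-Order Semidefinite Relaxations in Verifying Single-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) relaxation behind DeepSDP has been claimed to be tight for every single-layer ReLU network whose input set is a Euclidean ball. This claim is false, and we determine how much of it can be recovered by raising the relaxation order. We consider half-space specifications, ball or box input sets, and the order-$k$ moment relaxation that includes all products of the constraints (Schmüdgen type). The gap is measured relative to a bias-independent bound on the variation of the output. For $n_0\ge2$ inputs and $n_1\ge2$ neurons, the worst-case gap is $\Theta(\min\{1,n^2/k^2\})$ with absolute constants, where $n=\min\{n_0,n_1\}$. The lower bound also applies to Lasserre's standard hierarchy. For large $n$, it persists when all valid cuts on a bounded number of variables are added. The upper bound depends on the rank of the weight matrix, and not on the width.

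**Key words.** Neural network, Safety verification, Semidefinite relaxations, Relaxation gap, Sums of squares, Valid cuts.

**MSC Classification.** 68T07, 90C22, 90C23, 90C26.

## 1 Introduction

A neural network (NN) used in a safety-critical task must give acceptable outputs for all inputs near a nominal input $\hat x$. Convex relaxations can certify this property when their gap is smaller than the safety margin. We study the size of this gap for the single-layer NN

$$z=Wx+b,\qquad y_i=\max\{0,z_i\}\quad(i=1,\dots,n_1),$$

where $W\in\mathbb R^{n_1\times n_0}$ has rows $w_i^{\mathrm T}$. The input set $\mathcal X$ is a ball $\{\|x-\hat x\|_2\le\rho\}$ or a box $\{\|x-\hat x\|_\infty\le\rho\}$. Verifying a half-space specification with normal $c$ amounts to computing

$$v^*=\min_{x\in\mathcal X}f(x),\qquad f(x):=\sum_i c_i\max\{0,z_i(x)\}.\tag{1}$$

We measure errors against

$$\Lambda:=\max_{x\in\mathcal X}\sum_i|c_i|\,|w_i^{\mathrm T}(x-\hat x)|,$$

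which bounds $|f(x)-f(\hat x)|$ on $\mathcal X$. We assume $\Lambda>0$ throughout.

SDP relaxations of (1) were developed by Raghunathan et al. [16] and, as DeepSDP, by Fazlyab et al. [5]. Zhang [21] proved tightness for related single-layer problems under additional conditions. Azuma, Kim and Yamashita [1] state tightness in two cases: for boxes with $W=I$ and $\hat x\ge-b$, and for balls with no further assumption. The statement for balls is incorrect, as Example 3.2 shows.

It is then natural to try stronger cuts or a higher order of the moment hierarchy [13]. Newton and Papachristodoulou [15] applied such relaxations to NNs. For boxes, Azuma et al. [2] give a sufficient condition for tightness at order 2, which requires the neurons to share inputs only in regular rank-one pairs.

Two kinds of lower bounds are known for moment hierarchies. Grigoriev [6] and Schoenebeck [18] showed that Boolean problems can require an order linear in the number of variables, but these problems are also solved exactly at a linear order. Stengle [19] gave a fixed univariate problem with gap $\Omega(k^{-2})$ at order $k$, whose exact gap was computed by Henrion [8]. Sharp dependence on the accuracy has since been studied in much greater generality [4, 9, 22]. To our knowledge, these results do not determine the joint dependence on size and accuracy for (1), or give a rate $k^{-2}$ that is uniform in the width.

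Our main result determines this dependence. Let $v_k$ be the value of the order-$k$ relaxation with all products of the constraints, defined in Section 3. Its first order is at least as strong as the relaxation in [1], including the valid cuts used there.

**Theorem 1.1.** *There are absolute constants $C_0,C_1>0$ with the following property. Let $n_0,n_1\ge2$, $n=\min\{n_0,n_1\}$ and $k\ge1$. For balls, and likewise for boxes,*

$$C_0\min\Big\{1,\frac{n^2}{k^2}\Big\}\ \le\ \sup_{W,b,c,\hat x,\rho}\frac{v^*-v_k}{\Lambda}\ \le\ C_1\min\Big\{1,\frac{n^2}{k^2}\Big\}.$$

Thus, for $\varepsilon$ below an absolute constant, the order needed to verify every instance with margin $\varepsilon\Lambda$ is $\Theta(n/\sqrt\varepsilon)$. The Boolean obstruction and Stengle's obstruction multiply, and nothing worse occurs at any width. The lower bound is attained by one network for all $k$ simultaneously. It also holds for the weaker hierarchy without products (Putinar type), whereas our upper bound uses the products.

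The lower bound combines the functional of [6, 18] with a polynomial derivative inequality, in the spirit of [19]. The upper bound conditions the relaxed solution, as in [3], and borrows three ideas from learning theory:

- double sampling, due to Vapnik and Chervonenkis [20];
- recursive voting, as in Hanneke [7];
- amplified sampling of errors, which Salmon et al. [17] used for quantum learning at cost $d/\sqrt\varepsilon$ up to logarithms, where $d$ is the VC dimension.

The connection between quantum queries and sums of squares appears in [10]. Our recursion avoids logarithmic losses and is carried out entirely with polynomial certificates.

Section 2 collects known results, and Section 3 defines the relaxations. Sections 4 and 5 prove the lower and upper bounds, respectively. Section 6 contains concluding remarks.

## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. A trigonometric polynomial of degree at most $N$ is a sum $\sum_{|j|\le N}a_je^{\mathrm ij\theta}$ with complex, possibly vector, coefficients. The degree of a function on $\{\pm1\}^D$ is the degree of its multilinear expansion.

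### 2.2 Univariate polynomials

We use three classical facts.

- **Bernstein.** A trigonometric polynomial $U$ of degree at most $N$ satisfies $\max\|U'\|\le N\max\|U\|$.
- **Fejér–Riesz.** If $P\ge0$ on $[0,1]$ and $\deg P\le N$, then $P(\sin^2\theta)=|V(\theta)|^2$ for a trigonometric polynomial $V$ of degree at most $N$. After multiplication by a phase, $V(0)=\sqrt{P(0)}$.
- **Markov–Lukács.** If $P\ge0$ on $[0,1]$ and $\deg P\le2N$, then $P(t)=\sigma_0(t)+t(1-t)\sigma_1(t)$. Here $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2N$ and $2N-2$.

### 2.3 Parity equations

**Lemma 2.1** ([6, 18]). *There are constants $\Delta\in\mathbb N$ and $\alpha>0$ such that, for all large $D$, some system of $m=\Delta D$ equations $\prod_{j\in C}s_j=\sigma_C$, with $C\subseteq[D]$, $|C|=3$ and $\sigma_C\in\{\pm1\}$, has the following properties.*

1. *Every $s\in\{\pm1\}^D$ satisfies at most $3m/4$ equations.*
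2. *There is a linear functional $E$ on the functions of degree at most $2\lfloor\alpha D\rfloor$ such that $E1=1$, $Eh^2\ge0$ whenever $\deg h\le\alpha D$, and $E\prod_{j\in C}s_j=\sigma_C$ for every equation.*

We extend $E$ by zero on the multilinear monomials of higher degree. By Cauchy–Schwarz, $E$ takes values in $[-1,1]$ on all monomials. Parseval's identity then gives

$$|Eh|\le2^{D/2}\max|h|\qquad\text{for all }h:\{\pm1\}^D\to\mathbb R.\tag{2}$$

## 3 Higher-order SDP relaxations for NNs

### 3.1 Formulation

We regard $x$ and $y$ as variables, and put $p_i^+=y_i$ and $p_i^-=y_i-z_i$. The ReLU constraints are

$$p_i^+\ge0,\qquad p_i^-\ge0,\qquad p_i^+p_i^-=0.$$

The *generators* are the $p_i^\pm$ and the input constraints. The latter are $\rho^2-\|x-\hat x\|^2$ for a ball, and $\rho^2-(x_j-\hat x_j)^2$, $j\in[n_0]$, for a box.

Let $T_k$ be the cone of finite sums of terms

$$a^2g_1\cdots g_l\qquad\text{and}\qquad a\,p_i^+p_i^-,\tag{3}$$

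each of degree at most $2k$. Here $a\in\mathbb R[x,y]$, $l\ge0$, and the $g_j$ are generators. Note that $T_jT_k\subseteq T_{j+k}$.

Let $\mathcal L_k$ be the set of linear functionals $L$ on polynomials of degree at most $2k$ with $L(1)=1$ and $L\ge0$ on $T_k$. The order-$k$ relaxation is the SDP

$$v_k:=\min\{L(c^{\mathrm T}y)\mid L\in\mathcal L_k\}.$$

The repeated-nonlinearity cuts of [1, 5] read $(p_i^+-p_j^+)(p_i^--p_j^-)\le0$. They follow from $p_i^+p_j^-+p_j^+p_i^-\in T_1$.

**Lemma 3.1.** *Let $k\ge1$ and $\deg g\le2k$. Then $C\pm g\in T_k$ for some constant $C$, and*

$$\min_{L\in\mathcal L_k}L(g)=\sup\{\gamma\mid g-\gamma\in T_k\}.$$

*Proof.* The input constraints and the identity $z_i^2-y_i^2=(p_i^-)^2-2p_i^+p_i^-$ give $C-\|x\|^2-\|y\|^2\in T_1$ for large $C$. The identities

$$CC'-a^2a'^2=C'(C-a^2)+a^2(C'-a'^2),\qquad \pm2aa'=(a\pm a')^2-a^2-a'^2$$

then bound every monomial of degree at most $2k$. Hence $1$ is an interior point of $T_k$, and $\mathcal L_k$ is compact. The formula follows from the separation theorem. ∎

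### 3.2 Valid cuts

A *$\nu$-local cut* is a polynomial in at most $\nu$ of the quantities $x_j,z_i,y_i$ that is nonnegative on the graph of the NN over $\mathcal X$. For suitable constants $\nu$, examples include the repeated-nonlinearity cuts, the triangle inequalities, and all valid inequalities for the convex hull of a bounded number of neurons.

Let $T_k^\nu$ and $v_k^\nu$ be defined by adding *all* $\nu$-local cuts to the generators. Then $v_k\le v_k^\nu\le v^*$, and Lemma 3.1 also holds for $T_k^\nu$.

### 3.3 Failure of tightness at the first order

**Example 3.2.** Let $\mathcal X=[-1,1]$, $z=x-2$ and $c=-1$, so that $v^*=0$. Define $L$ by the Gram matrix of

$$e=(1,0),\qquad u=\tfrac14(1,\sqrt{15}),\qquad v=\tfrac18(1,\sqrt{15}),$$

which represent $1$, $x$ and $y$. Then $L(x^2)=1$, $L(p^+)=1/8$, $L(p^-)=15/8$, and

$$L(p^+p^-)=\|v\|^2-v^{\mathrm T}u+2v^{\mathrm T}e=0.$$

Hence $v_1\le-1/8<v^*$.

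This contradicts the statement for balls in [1]. The argument presented in the talk expresses the input vectors as linear combinations of $e$ and the output vectors. The coefficients depend on the output vectors, but are held fixed when those vectors are projected onto $e$. The example does not affect the statement for boxes, since $\hat x\ge-b$ fails.

## 4 Lower bounds on the relaxation gap

All networks in this section have $b=0$, $0\in\mathcal X$ and $v^*=0$. By Lemma 3.1, the gap is the infimum of the $\varepsilon\ge0$ for which $c^{\mathrm T}y+\varepsilon$ has a representation (3). We restrict such a representation to segments

$$(x,y)=t\,\big(x(s),\max\{0,Wx(s)\}\big),\qquad t=\sin^2\theta,\tag{4}$$

where $s$ ranges over a finite set and $x(s)\in\mathcal X$. These segments lie on the graph of the NN, so the terms $a\,p_i^+p_i^-$ vanish on them.

### 4.1 Certificates restricted to segments

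**Lemma 4.1.** *Let $\Omega$ be finite, and let $E$ be a linear functional on $\mathbb R^\Omega$ with $E1=1$ and $|Eh|\le B\max|h|$. Let $\psi:\Omega\to[0,2]$ satisfy $E\psi\le-1/2$. Let $1\le r\le N$ be integers. Suppose that vector-valued trigonometric polynomials $V(s,\cdot)$ of degree at most $N$ satisfy*

$$\|V(s,\theta)\|^2=\varepsilon+\psi(s)\sin^2\theta.$$

*Suppose also that their Taylor polynomials $V_r$ of degree $r$ at $\theta=0$ satisfy $E\|V_r(\cdot,\theta)\|^2\ge0$ for all $\theta$. Then*

$$\varepsilon\ge10^{-8}B^{-2/r}(r/N)^2.$$

*Proof.* Note that $B\ge1$. Put $\kappa=1/(2000B^{1/r})$ and $\theta_0=\kappa r/N$. It suffices to prove $\varepsilon\ge\theta_0^2/6$, so we may assume $\varepsilon\le\theta_0^2$.

Fix $s$ and write $V(\theta)=V(0)+(e^{\mathrm i\theta}-1)U(\theta)$. Then $U$ is a trigonometric polynomial of degree at most $N$. For $0<|\theta|\le\pi$, we have $|e^{\mathrm i\theta}-1|\ge\max\{|\sin\theta|,2|\theta|/\pi\}$, and so

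$$\|U(\theta)\|\le\sqrt2+\pi\sqrt\varepsilon/|\theta|.$$

Let $M=\max\|U\|$. Every point of $[-\pi,\pi]$ is within $1/(2N)$ of a point with $1/(2N)\le|\theta|\le\pi$. Bernstein's inequality therefore gives $M\le\sqrt2+2\pi N\sqrt\varepsilon+M/2$. Hence

$$M\le2\sqrt2+4\pi\kappa r\le3r.$$

For $0\le\theta\le\theta_0$, the Leibniz rule and Bernstein's inequality give

$$\|V^{(r+1)}(\theta)\|\le M\big(\theta N^{r+1}+(N+1)^{r+1}-N^{r+1}\big)\le2(r+1)M(2N)^r.$$

Using $r!\ge(r/e)^r$ and $2r\le2^r$, we obtain

$$\|V(\theta_0)-V_r(\theta_0)\|\le6r\theta_0\frac{(2\kappa r)^r}{r!}\le3\theta_0(11\kappa)^r\le\frac{\theta_0}{60B}.$$

Since $\|V(\theta_0)\|\le2\theta_0$, the squared norms of $V(\theta_0)$ and $V_r(\theta_0)$ differ by at most $\theta_0^2/(12B)$. This holds for every $s$. Applying $E$ yields

$$\varepsilon-\tfrac12\sin^2\theta_0\ \ge\ E\|V(\cdot,\theta_0)\|^2\ \ge\ -\theta_0^2/12.$$

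As $\sin^2\theta_0\ge\theta_0^2/2$, we conclude that $\varepsilon\ge\theta_0^2/6$. ∎

The norm $B$ enters only through $B^{1/r}$. The exponential factor in (2) thus costs only a constant when $r$ is proportional to $D$.

### 4.2 A network from parity equations

Take the system of Lemma 2.1, and let $o_j$ be the number of equations containing $s_j$. Define weights that sum to one by

$$\mu_0=\frac12,\qquad \mu_j=\frac{o_j+1}{2(3m+D)}\quad(j\in[D]).$$

Let $\mathcal X$ be the unit ball or the unit box in $\mathbb R^{D+1}$, centered at $0$. For $0\le j\le D$, put $\xi_j=x_j/\sqrt{\mu_j}$ in the case of the ball, and $\xi_j=x_j$ in the case of the box. In both cases, $\sum_j\mu_j|\xi_j|\le1$ on $\mathcal X$.

For $s\in\{\pm1\}^D$, let $x(s)$ be the point with $\xi=(1,s)$. Each input constraint equals $1-t^2$ on (4).

With $\xi_C=\sum_{j\in C}\xi_j$, define

$$\begin{aligned}
Q_C&=\tfrac12\xi_0-\sigma_C\big(\xi_C+|\xi_C-\xi_0|-|\xi_C+\xi_0|\big),\\
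R_j&=|\xi_j+\xi_0|+|\xi_j-\xi_0|-|\xi_j|-\xi_0,\\
f&=\frac1m\sum_C\Big(Q_C+3\sum_{j\in C}R_j\Big).
\end{aligned}$$

Each equation contributes 16 terms, each a multiple of a linear form $\ell$ or of $|\ell|$. We realize each term by the two neurons $\max\{0,\pm\ell\}$. This gives a bias-free NN with $32m$ neurons. At $x(s)$, every input, pre-activation and output depends on at most three coordinates of $s$.

**Lemma 4.2.** *This network has $v^*=0$ and $1/2\le\max_{\mathcal X}f\le\Lambda\le192$. The function $\psi(s):=f(x(s))$ takes values in $[0,3/2]$, and $E\psi=-1/2$.*

*Proof.* At $\xi=(1,s)$, every $R_j$ vanishes. Checking $\xi_C\in\{\pm1,\pm3\}$ shows that

$$\xi_C+|\xi_C-1|-|\xi_C+1|=\prod_{j\in C}s_j.$$

Hence $\psi(s)=\frac12-\frac1m\sum_C\sigma_C\prod_{j\in C}s_j$. Lemma 2.1 gives the claims on $\psi$. The uniform average of $\psi$ is $1/2$, so $\max f\ge1/2$.

For arbitrary $\xi$, put $\tau=\max\{\xi_0,0\}$, and let $s_j\in\{\pm1\}$ be a sign of $\xi_j$. We have $R_j=2\max\{|\xi_j|,|\xi_0|\}-|\xi_j|-\xi_0$. For either sign of $\xi_0$, this gives

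$$R_j\ge|\xi_j-\tau s_j|+|\xi_0-\tau|.$$

Moving from $\xi$ to $\tau(1,s)$ changes $Q_C$ by at most

$$\tfrac52|\xi_0-\tau|+3\sum_{j\in C}|\xi_j-\tau s_j|\le3\sum_{j\in C}R_j.$$

Therefore $f\ge\tau\psi(s)\ge0$. Since $f(0)=0$, we have $v^*=0$ and $\max f\le\Lambda$.

Finally, $o_j/m\le8\mu_j$. Summing over the neurons gives, on $\mathcal X$,

$$\sum_i|c_i||z_i|\le59|\xi_0|+24\sum_{j\in[D]}\frac{o_j}m|\xi_j|\le192\sum_{j=0}^D\mu_j|\xi_j|\le192.\qquad∎$$

**Theorem 4.3.** *For every $\nu\ge1$, there are constants $C_\nu'>0$ and $N_\nu$ with the following property. Let $n=\min\{n_0,n_1\}\ge N_\nu$, and let $\mathcal X$ be the unit ball or the unit box centered at $0$. Then some bias-free NN with $n_0$ inputs and $n_1$ neurons satisfies*

$$v^*-v_k^\nu\ge C_\nu'\,\Lambda\min\{1,n^2/k^2\}\qquad\text{for all }k\ge1.$$

*Proof.* Use the network above with $D=\lfloor n/(32\Delta)\rfloor$. Pad it with inputs and neurons of zero weight, and set the extra coordinates of $x(s)$ to zero.

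Put $r=\lfloor\alpha D/(3\nu)\rfloor$. For large $n$, we have $r\ge\alpha D/(6\nu)$. Since $v_k^\nu$ is nondecreasing in $k$, it suffices to treat $k\ge r$.

Suppose that $c^{\mathrm T}y+\varepsilon\in T_k^\nu$, and restrict its representation to (4). We write each factor $g$ of a term $a^2g_1\cdots g_l$ as $|V_g(s,\theta)|^2$, where $V_g$ is a trigonometric polynomial of degree at most $\deg g$ with the following property:

$$\text{for all }j\ge0,\text{ the Taylor coefficient of }\theta^j\text{ has degree at most }3\nu j\text{ in }s.\tag{5}$$

There are two cases.

- **A generator $g$.** Its restriction is nonnegative for $t\in[0,1]$ and depends on at most $3\nu$ coordinates of $s$. Apply the Fejér–Riesz theorem for each assignment of these coordinates. The constant coefficient is $\sqrt{g(0,0)}$, which is independent of $s$. Every other coefficient has degree at most $3\nu$.
- **A square $g=a^2$.** Let $V_g$ be the restriction of $a$. Its coefficient of $t^j$ has degree at most $3j$ in $s$, and $t^j=O(\theta^{2j})$.

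Property (5) is preserved by products. Let $V$ have one component $V_{a^2}V_{g_1}\cdots V_{g_l}$ for each term. Then $V$ has degree at most $2k$, and $\|V\|^2=\varepsilon+\psi(s)\sin^2\theta$.

The real and imaginary parts of the components of $V_r$ have degree at most $3\nu r\le\alpha D$ in $s$. Thus $E\|V_r\|^2\ge0$. By Lemma 4.1 and (2),

$$\varepsilon\ge10^{-8}\,2^{-6\nu/\alpha}\Big(\frac r{2k}\Big)^2.$$

The theorem follows because $\Lambda\le192$ and $r/n$ is bounded below by a positive constant depending only on $\nu$. ∎

By Lemma 4.2, the bound also holds, with another constant, when $\Lambda$ is replaced by the true range $\max f-\min f$.

### 4.3 Networks with two neurons

The case $r=1$ of Lemma 4.1 covers the remaining small values of $n$.

**Proposition 4.4.** *For all $n_0,n_1\ge2$ and both types of input set, some instance satisfies $v^*-v_k\ge C'\Lambda/k^2$ for all $k\ge1$, where $C'>0$ is absolute.*

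*Proof.* Take $c=(-1,1)$ and the following data, padded with zeros as before. The functional $E$ is the weighted sum over $\Omega$, and $x(s)=s$.

| | $\hat x$ | $\rho$ | $(z_1,z_2)$ | $\Omega$ | weights |
|---|---|---|---|---|---|
| ball | $(-1,1)$ | $\sqrt2$ | $(x_1,x_2)$ | $(\frac25,\frac45),(0,2),(-2,0)$ | $\frac54,-\frac12,\frac14$ |
| box | $(0,1)$ | $1$ | $(2x_1,2x_1+x_2)$ | $(1,2),(0,2),(-1,2)$ | $\frac12,-1,\frac32$ |

In both cases, $0\in\mathcal X$ and $z_2\ge z_1$ on $\mathcal X$, so $v^*=0$. Also $\Lambda\le5$. With $\psi=f|_\Omega$, direct evaluation gives

$$E1=1,\qquad B\le3,\qquad Ep_i^\pm\ge0,\qquad 0\le\psi\le2,\qquad E\psi\le-\tfrac12.$$

For the ball, we also have $E\|s\|^2=0$.

Call a function of $(s,\theta)$ *admissible* if it has one of the forms

$$\beta+\beta'\theta+O(\theta^2)\qquad\text{or}\qquad\beta\theta\sqrt{h(s)}+O(\theta^2),$$

where $\beta,\beta'$ are independent of $s$, $h\ge0$ and $Eh\ge0$. Products of admissible functions are admissible. The first-order Taylor polynomial $V_1$ of an admissible function satisfies $E|V_1|^2\ge0$.

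On (4), every factor in $a^2g_1\cdots g_l$ is a sum of squares of admissible trigonometric polynomials, of degree at most that of the factor:

- The restriction of $a$ is $a(0,0)+O(\theta^2)$.
- The generator $p_i^\pm$ becomes $p_i^\pm(s)\sin^2\theta$.
- The ball constraint becomes $\|s\|^2\sin^2\theta\cos^2\theta$.
- The two nonconstant box constraints become $4\sin^2\theta\cos^2\theta$ and $\cos^2\theta+\sin^2\theta\cos^2\theta+(1-s_1^2)\sin^4\theta$.

Expanding the products gives a vector $V$ to which Lemma 4.1 applies with $r=1$ and $N=2k$. ∎

The box instance does not satisfy the edge regularity assumed in [2].

## 5 An upper bound independent of the width

By an affine change of variables, we assume $\hat x=0$ and $\rho=1$. Let $d=\operatorname{rank}W\ge1$.

For $L\in\mathcal L_1$, the mean $\bar x(L):=L(x)$ lies in $\mathcal X$, and

$$L(y_i)-\max\{0,z_i(\bar x(L))\}=\min\{L(p_i^+),L(p_i^-)\}\ge0.$$

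Consequently,

$$L(c^{\mathrm T}y)\ge v^*-\sum_i|c_i|\min\{L(p_i^+),L(p_i^-)\}.\tag{6}$$

We will decompose a functional of high order into functionals for which the last sum is small on average.

For $L\in\mathcal L_k$ and $w\in T_j$ with $j<k$ and $L(w)>0$, put $L_w(g)=L(wg)/L(w)$. Then $L_w\in\mathcal L_{k-j}$. If instead $L(w)=0$, Lemma 3.1 shows that $L(wg)=0$ whenever $\deg g\le2(k-j)$.

### 5.1 Activation patterns

Let $A=[n_1]\times\{+,-\}$. For $a=(i,\pm)$, write $p_a=p_i^\pm$, $\bar a=(i,\mp)$ and $c_a=c_i$. For $x'\in\mathcal X$, define $h_{x'}\in\{0,1\}^A$ by

$$h_{x'}(i,+)=1\iff z_i(x')\le0,\qquad h_{x'}(i,-)=1-h_{x'}(i,+).$$

Thus $h_{x'}$ selects, for each neuron, one of $p_i^\pm$ that vanishes at the input $x'$. For $u\in\mathbb R_+^A$, define the affine polynomial

$$M(u)=\frac1{3\Lambda}\sum_{a\in A}u(a)|c_a|\,p_a\in T_1.$$

Products and functions of vectors in $\mathbb R^A$ are taken entrywise.

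**Lemma 5.1.** *For every $x'\in\mathcal X$, we have $1-M(h_{x'})\in T_1$.*

*Proof.* Let $L\in\mathcal L_1$, and let $a=(i,\pm)$ satisfy $h_{x'}(a)=1$. Then $p_a-p_{\bar a}=\ell+\beta$, where $\ell=\pm w_i^{\mathrm T}(x-x')$ and $\beta\le0$. Hence

$$\ell^2-p_a^2=(\ell-p_a)^2-2\beta p_a-2p_ap_{\bar a}\in T_1.$$

It follows that $L(p_a)\le L((w_i^{\mathrm T}x)^2)^{1/2}+|w_i^{\mathrm T}x'|$.

Put $S=\sum_i|c_i|L((w_i^{\mathrm T}x)^2)^{1/2}$. For the ball, a centered Gaussian vector $\zeta$ with covariance $L(xx^{\mathrm T})$ gives

$$\sqrt{2/\pi}\,S=\mathbb E\sum_i|c_i||w_i^{\mathrm T}\zeta|\le\Lambda\,\mathbb E\|\zeta\|\le\Lambda.$$

For the box, $L(xx^{\mathrm T})$ is the Gram matrix of vectors $u^j$ of norm at most one. Grothendieck's inequality, with constant $K_G<1.8$ [12], gives

$$S=\sum_i\Big\|\sum_j|c_i|W_{ij}u^j\Big\|\le K_G\Lambda.$$

In both cases, $L(M(h_{x'}))\le2.8/3$. Lemma 3.1 completes the proof. ∎

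**Lemma 5.2.** *Let $L\in\mathcal L_k$ and $w=p_aw'$, where $w,w'\in T_{k-1}$ and $L(w)>0$. Then $h_{\bar x(L_w)}(a)=0$.*

*Proof.* The form $(g,g')\mapsto L(w'gg')$ is positive semidefinite on affine polynomials. Thus $0<L(w'p_a)^2\le L(w')L(w'p_a^2)$, which gives $L_w(p_a)>0$. Complementarity gives $L_w(p_{\bar a})=0$. For $a=(i,\pm)$, we therefore have $\pm z_i(\bar x(L_w))=L_w(p_a-p_{\bar a})>0$. ∎

### 5.2 Sampling by polynomials

Fix $\eta=2^{-12}$ and $N=2^{19}d$. For an integer $m\ge2$, define polynomials $K$ and $H$ by

$$K(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad H(t)=\frac{1-K(t)}t.$$

The polynomials $K$, $H$ and $m^{-2}-tK$ are nonnegative on $[0,1]$ and have degree at most $m$.

Let $u\in\mathbb R_+^A$, and suppose that $t:=M(u)$ satisfies $1-t\in T_1$. By the Markov–Lukács theorem, $K(t)$, $H(t)$ and $m^{-2}-tK(t)$ lie in $T_{\lceil m/2\rceil+1}\subseteq T_m$. Introduce an extra symbol $\bot$ and put

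$$P_\bot=K(t),\qquad P_a=\frac{u(a)|c_a|}{3\Lambda}\,p_aH(t)\quad(a\in A).$$

These polynomials lie in $T_{m+1}$ and sum to one. Hence the polynomials

$$P_\omega=\prod_{j=1}^NP_{\omega_j},\qquad\omega\in(A\cup\{\bot\})^N,$$

also sum to one. They play the role of the probabilities of $N$ independent samples.

Set $h_{x'}(\bot)=0$. We say that $h_{x'}$ *avoids* $\omega$ if it vanishes on every entry of $\omega$. The next lemma certifies that all such patterns have small mass, on average over $\omega$.

**Lemma 5.3.** *Let $\kappa=N(m+1)+1$. There are polynomials $G_\omega\in T_\kappa$ such that*

1. *$G_\omega-M(uh_{x'})\in T_\kappa$ whenever $x'\in\mathcal X$ and $h_{x'}$ avoids $\omega$;*
2. *$m^{-2}+\eta t-\sum_\omega P_\omega G_\omega\in T_{2\kappa}$.*

*Proof.* Let $Z(\omega,\omega')$ be the maximum of $\frac1N\sum_jh_{x'}(\omega_j')$ over all $h_{x'}$ that avoid $\omega$. Put $Z=0$ if there is no such pattern. Define

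$$G_\omega=m^{-2}+t\sum_{\omega'}P_{\omega'}Z(\omega,\omega').$$

Let $h=h_{x'}$ avoid $\omega$. Since $\sum_{\omega'}P_{\omega'}\frac1N\sum_jh(\omega'_j)=M(uh)H(t)$, we have

$$\begin{aligned}
G_\omega-M(uh)={}&\big(m^{-2}-tK(t)\big)+M(u-uh)K(t)\\
&+t\sum_{\omega'}P_{\omega'}\Big(Z(\omega,\omega')-\frac1N\sum_jh(\omega_j')\Big).
\end{aligned}$$

Every term lies in $T_\kappa$. This proves the first claim.

For the second claim, let $\bar Z(\omega,\omega')$ be the average of $Z$ over the $2^N$ ways of swapping entries $\omega_j\leftrightarrow\omega_j'$. The product $P_\omega P_{\omega'}$ is invariant under these swaps. Therefore

$$m^{-2}+\eta t-\sum_\omega P_\omega G_\omega=t\sum_{\omega,\omega'}P_\omega P_{\omega'}\big(\eta-\bar Z(\omega,\omega')\big),$$

and it remains to show $\bar Z\le\eta$.

Any $d+1$ of the functions $z_i$ satisfy a relation $\sum\lambda_iz_i\equiv\beta$ with $\lambda\ne0$. After a change of sign, either $\beta<0$, or $\beta=0$ and some $\lambda_i>0$. In both cases, the pattern "$z_i>0$ exactly when $\lambda_i>0$" cannot occur. The activation patterns thus have VC dimension at most $d$.

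By the Sauer–Shelah lemma, the $h_{x'}$ have at most $(2eN/d)^d$ distinct restrictions to the $2N$ entries of $(\omega,\omega')$. If $Z>\eta/2$ after a random swap, one of these restrictions has more than $\eta N/2$ ones, all lying in the second tuple. For a fixed restriction, this has probability at most $2^{-\eta N/2}$. Hence

$$\bar Z\le\frac\eta2+\Big(\frac{2eN}d\Big)^d2^{-\eta N/2}\le\frac\eta2+2^{22d-64d}\le\eta.\qquad∎$$

### 5.3 Recursive decomposition

Let $\Phi(s)=\max\{s-\frac14,0\}^4$. For $s,s'\in[0,1]$, we have $\Phi(s)\le s$ and

$$\Phi\Big(\frac{s+s'}2\Big)\le\frac1{16}\Phi(s)+\frac18\Phi(s')+32\,\Phi(s)\,s'.\tag{7}$$

Indeed, if $s'\le1/4$, the left side is at most $\Phi(s)/16$. If $s'>1/4$, convexity gives $(a+a')^4\le125a^4+(5/4)^3a'^4$ for $a,a'\ge0$. The left side is then at most $8\Phi(s)+\Phi(s')/8$, and $8\le32s'$.

Define

$$m_l=\lceil100\cdot5^{l/2}\rceil,\qquad\kappa_l=N(m_l+1)+1,\qquad k_0=0,\qquad k_{l+1}=2k_l+2\kappa_l.$$

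Since $\kappa_l\le103N5^{l/2}$ and $\sqrt5>2$, induction gives

$$k_l\le900\,N\,5^{l/2}.\tag{8}$$

For $L\in\mathcal L_k$ with $k>k_l$, put

$$\mathcal H_l(L)=\operatorname{conv}\{h_{\bar x(L_w)}\mid w\in T_{k_l},\ L(w)>0\}.$$

**Lemma 5.4.** *Let $L\in\mathcal L_k$ with $k>k_l$. There are finitely many $q_j\in T_{k_l}$ with $\sum_jq_j=1$, and vectors $e_j\in\mathcal H_l(L)$, such that*

$$\sum_jL\big(q_jM(\Phi(e_j))\big)\le5^{-l}.$$

*Proof.* For $l=0$, take $q=1$ and $e=h_{\bar x(L)}$, and use Lemma 5.1. Assume the statement for $l$, and let $k>k_{l+1}$. We refine the partition of unity in three steps.

1. Apply the induction hypothesis to $L$, obtaining pairs $(q_j,e_j)$.
2. For each $j$, apply Section 5.2 with $m=m_l$ and $u_j=\Phi(e_j)$. This is allowed because $u_j\le e_j$, so that $1-M(u_j)\in T_1$ by Lemma 5.1. Denote the resulting polynomials by $P_{j\omega}$ and $G_{j\omega}$.
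3. If $L(q_jP_{j\omega})>0$, apply the induction hypothesis to $L_{q_jP_{j\omega}}$, whose order exceeds $k_l$. Denote the resulting pairs by $(q'_{j\omega i},e'_{j\omega i})$.

The new pairs are

$$q_{j\omega i}=q_jP_{j\omega}q'_{j\omega i}\in T_{k_{l+1}},\qquad e_{j\omega i}=\tfrac12(e_j+e'_{j\omega i})\in\mathcal H_{l+1}(L).$$

A polynomial $q_jP_{j\omega}$ with $L(q_jP_{j\omega})=0$ is kept unrefined and paired with $e_j$. It contributes zero to the sum to be estimated.

By (7), this sum is at most $\frac1{16}S_1+\frac18S_2+32S_3$, where

$$S_1=\sum L\big(q_{j\omega i}M(u_j)\big),\quad S_2=\sum L\big(q_{j\omega i}M(\Phi(e'_{j\omega i}))\big),\quad S_3=\sum L\big(q_{j\omega i}M(u_je'_{j\omega i})\big).$$

Steps 1 and 3 give $S_1\le5^{-l}$ and $S_2\le5^{-l}$.

Each $e'_{j\omega i}$ is a convex combination of patterns $h_{\bar x(L_w)}$, where $w=q_jP_{j\omega}w''$, $w''\in T_{k_l}$ and $L(w)>0$. For every entry $a\ne\bot$ of $\omega$, such a $w$ is $p_a$ times an element of $T_{k-1}$. By Lemma 5.2, all these patterns avoid $\omega$. The first part of Lemma 5.3 thus gives

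$$G_{j\omega}-M(u_je'_{j\omega i})\in T_{\kappa_l}.$$

We multiply by $q_{j\omega i}$, apply $L$, and sum. The second part of Lemma 5.3 then yields

$$S_3\le\sum_{j,\omega}L(q_jP_{j\omega}G_{j\omega})\le\sum_jL\big(q_j(m_l^{-2}+\eta M(u_j))\big)\le(10^{-4}+2^{-12})\,5^{-l}.$$

All products used here lie in $T_{2k_l+2\kappa_l}=T_{k_{l+1}}$. Finally,

$$\tfrac1{16}+\tfrac18+32\,(10^{-4}+2^{-12})<\tfrac15,$$

which completes the induction. ∎

**Theorem 5.5.** *There is an absolute constant $C_1$ such that every single-layer NN on a ball or a box satisfies*

$$v^*-v_k\le C_1\Lambda\min\Big\{1,\frac{(\operatorname{rank}W)^2}{k^2}\Big\}\qquad\text{for all }k\ge1.$$

*Proof.* Let $L\in\mathcal L_k$. Choose $l$ with $k_l<k\le k_{l+1}$, and take $(q_j,e_j)$ from Lemma 5.4.

We have $e_j(i,+)+e_j(i,-)=1$ for every neuron $i$. Hence one of $\Phi(e_j(i,\pm))$ is at least $4^{-4}$. When $L(q_j)>0$, inequality (6) therefore gives

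$$L_{q_j}(c^{\mathrm T}y)\ge v^*-768\,\Lambda\,L_{q_j}\big(M(\Phi(e_j))\big).$$

Averaging with the weights $L(q_j)$ yields $L(c^{\mathrm T}y)\ge v^*-768\,\Lambda\,5^{-l}$. By (8) and $k\le k_{l+1}$,

$$5^{-l}\le\min\{1,\ 5\,(900N/k)^2\}.$$

Since $N=2^{19}d$, the theorem follows. ∎

*Proof of Theorem 1.1.* The upper bound follows from Theorem 5.5, because $\operatorname{rank}W\le n$. For $n\ge N_1$, the lower bound follows from Theorem 4.3 with $\nu=1$. For $2\le n<N_1$, it follows from Proposition 4.4, because $k^{-2}\ge N_1^{-2}n^2/k^2$. ∎

## 6 Conclusion

A Euclidean input ball does not make the SDP relaxation of a single-layer NN tight. In the worst case over networks with at least two inputs and two neurons, no finite order is tight. For the hierarchy with products of constraints, order $\Theta(\min\{n_0,n_1\}/\sqrt\varepsilon)$ is necessary and sufficient for a small relative error $\varepsilon$, on balls as on boxes. For large networks, valid cuts on a bounded number of variables can improve only the constant.

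We have not optimized the constants. We also do not know whether Theorem 5.5 holds for the hierarchy without products, or how the required order depends on the depth of a multi-layer network.
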